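# Companding with Dislocations: The Cost of Curvature for Finite Codes on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Companding places a finite code on a manifold by warping a flat grid. Curvature prevents a smooth warp from giving every cell both the right size and the right shape. We determine what it costs to overcome this obstruction. In every dimension $d\ge2$, a compander with dislocations attains the Bennett–Zador distortion of a given isotropic lattice up to a factor $1+O(N^{-1/d})$. For Riesz energy in dimensions $8$ and $24$, where the flat optimum is known, we prove that this order is exact among all $N$-point codes. On every closed non-flat manifold and for $s>d+1$, the minimal energy exceeds its $E_8$ or Leech value by $\Theta(N^{1+(s-1)/d})$, and every minimizer has $\Theta(N^{1-1/d})$ defects. On $\mathbb S^8$ and $\mathbb S^{24}$ we also settle the next-order term predicted by Brauchart, Hardin and Saff for $d<s<d+2$. The prediction is true for $s<d+1$ and false for $s\ge d+1$.

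## 1 Introduction

A finite code on a Riemannian manifold has to fit the local geometry everywhere at once. RiCoTA (Anonymous, 2026) pursues this goal by companding a product grid with $K$ symbols per coordinate. Its analysis optimizes the leading term of a coordinatewise bound for a fixed representation. It leaves open what happens when the representation is free and the budget is finite.

The obstruction is geometric. The desired point density defines a conformal metric in which all cells should be congruent. A perfect compander would be a local isometry from that metric to Euclidean space, and none exists where the metric is curved. The code must therefore be strained or broken, and the question is how much either repair costs.

We first build a compander that is broken along a hierarchy of walls. Finer walls are more numerous but carry smaller rotations, and their costs are summable. With $N=K^d$ symbols, the relative loss is $O(1/K)$ with no logarithmic factor (Theorem 1).

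A converse over all codes requires knowledge of the flat optimum. For squared error this is unknown above dimension two. For Gaussian kernel energies it is known in dimensions $8$ and $24$ (Cohn et al., 2022). We therefore study the Riesz energy, a power-law mixture over all bandwidths of the geodesic Gaussian kernel with which RiCoTA is evaluated. In these two dimensions we show that the relative cost of curvature is exactly of order $1/K$ (Theorem 2). On the sphere this cost overtakes the conjectured next-order term at $s=d+1$ (Theorem 3). We also count the defects of the true minimizers (Theorem 4). None of these results assumes crystallization.

## 2 Problem Setup

**Core notation.** Let $(\mathcal M,g)$ be a smooth, closed, connected Riemannian manifold of dimension $d\ge2$, with geodesic distance $d_g$. A code is a finite set $X\subset\mathcal M$, and its points are *sites*. For a smooth positive probability density $p$, the optimal distortion is

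$$\mathcal D_N=\min_{\#X\le N}\int_{\mathcal M} d_g(x,X)^2\,p(x)\,d\mathrm{vol}_g(x).$$

A symmetric continuous function $D$ is an *admissible distance* if it is positive off the diagonal and $D=d_g(1+O(d_g^2))$. Geodesic distance and the chordal distance of a smooth isometric embedding are examples. Nonuniform targets are included, since $(p(x)p(y))^{1/(2d)}d_g(x,y)$ is admissible for the metric $p^{2/d}g$. For $s>d$, the minimal Riesz energy is

$$\mathcal E_s(N)=\min_{\#X=N}\ \sum_{x\ne y\in X}D(x,y)^{-s}.$$

**Lattices.** Throughout, $\Lambda\subset\mathbb R^d$ has covolume one and is *isotropic*, meaning that its orthogonal automorphism group acts irreducibly. Examples are $\mathbb Z^d$, $E_8$ and the Leech lattice. A uniform point of the Voronoi cell then has covariance $G(\Lambda)I$, with $G(\mathbb Z^d)=1/12$. In statements about Riesz energy, $\Lambda$ is $E_8$ for $d=8$ and the Leech lattice for $d=24$, and $\zeta=\sum_{v\in\Lambda\setminus0}|v|^{-s}$.

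**Lattice units.** Put $R=N^{1/d}$, and let $\mathcal M_R$ be $\mathcal M$ rescaled to volume $N$. Its geodesic distance is written $|xy|$. Its curvature is $O(R^{-2})$, and its diameter and injectivity radius are of order $R$.

**Defects.** A site $y\in X\subset\mathcal M_R$ is *$\eta$-crystalline* if, in normal coordinates at $y$, there is a congruent copy $\Lambda'$ of $\Lambda$ with two properties:

- every site in $B(y,100)$ is within $\eta$ of $\Lambda'$;
- every point of $\Lambda'$ in $B(y,100)$ is within $\eta$ of a site.

Any other site is an *$\eta$-defect*.

## 3 Companding with Dislocations

We replace the global chart of a compander by a map $\Theta$ into the torus $\mathbb R^d/\Lambda$, defined away from a small singular set. The code is a fiber of $\Theta$.

### 3.1 Hierarchical frames

Decompose $\mathcal M$ into finitely many bi-Lipschitz cubes, for instance by subdividing a smooth triangulation, and refine them dyadically. In $\mathcal M_R$, let $\Gamma_j$ be the union of the boundaries of the level-$j$ cells.

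Choose a base point in each cell and an orthonormal frame at each level-$0$ base point. Transport these frames from parent to child along minimizing geodesics, down to level $\lceil\log_2R\rceil$. From there, transport them to every point of the cell. This gives a discontinuous frame field $\mathfrak f$. It is nearly parallel on the scale

$$r(x)=\min_{j\ge0}\big(4^j+\operatorname{dist}(x,\Gamma_j)\big). \tag{1}$$

### 3.2 Random-phase gluing

Take a maximal disjoint family of balls $B(x_a,r_a/100)$, where $r_a=r(x_a)$. Let $\beta_a$ be a standard bump function equal to one on $B(x_a,r_a/20)$ and supported in $B(x_a,r_a/10)$. Let $u_a$ be normal coordinates at $x_a$ in the frame $\mathfrak f(x_a)$.

Fix a basis $\lambda_1,\dots,\lambda_d$ of the dual lattice. With $\sigma=R^{-1/2}$ and independent $\xi_{ak}$ uniform on the complex unit disc, define

$$\psi_k^\pm=\sum_a\xi_{ak}\,\beta_a\,e^{2\pi i(1\pm\sigma)\langle\lambda_k,u_a\rangle},\qquad e^{2\pi i\langle\lambda_k,\Theta^\pm\rangle}=\frac{\psi_k^\pm}{|\psi_k^\pm|}. \tag{2}$$

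The zeros of $\psi_k^\pm$ are the dislocations. The map $\Theta^+$ produces slightly too many sites and $\Theta^-$ slightly too few. We use $\Theta^+$ inside a geodesic ball and $\Theta^-$ outside it, choosing the radius to meet the budget.

## 4 Theoretical Analysis

All statements concern sufficiently large $N$, and the positive constants $c,C$ do not depend on $N$. Appendices B and C contain the proofs.

**Proposition 1 (Dislocated compander).** For every sufficiently large constant $\rho_0$, there are a $C$-Lipschitz function $\rho:\mathcal M_R\to[0,\sqrt R]$ and a smooth map $\Theta:\{\rho>0\}\to\mathbb R^d/\Lambda$ with the following properties.

1. $\int\min(1,\rho^{-2})\le CR^{d-1}$.
2. If $\rho(x)\ge\rho_0$, then on $B(x,c\rho(x))$, in suitable normal coordinates at $x$, the map $\Theta$ has a lift $U$ with $|\nabla U-I|\le C/\rho(x)$ and $|\nabla^2U|\le C/\rho(x)^2$.
3. With $J=|\det d\Theta|$, we have $\int_{\{\rho\ge\rho_0\}}(J-1)=O(R^{d-1})$.

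Only the constant in item 3 depends on $\rho_0$.

**Theorem 1 (Distortion in every dimension).** For every $(\mathcal M,g)$, $p$ and $\Lambda$ as in Section 2,

$$\mathcal D_N\le d\,G(\Lambda)\Big(\int p^{\frac d{d+2}}\,d\mathrm{vol}_g\Big)^{\frac{d+2}d}N^{-2/d}\,\big(1+CN^{-1/d}\big).$$

**Theorem 2 (Exact order of the cost of curvature).** Let $d\in\{8,24\}$ and $s>d+1$. If $g$ is not flat and $D$ is admissible, then

$$cN^{1+\frac{s-1}d}\le\mathcal E_s(N)-\frac{\zeta}{\mathrm{vol}(\mathcal M)^{s/d}}N^{1+\frac sd}\le CN^{1+\frac{s-1}d}.$$

**Theorem 3 (Transition on the sphere).** Let $d\in\{8,24\}$ and $d<s<d+2$. On the unit sphere with chordal distance,

$$cN^{1+\frac{s-1}d}\le\mathcal E_s(N)-\frac{\zeta}{\mathrm{vol}(\mathbb S^d)^{s/d}}N^{1+\frac sd}-I_sN^2\le CN^{1+\frac{s-1}d},$$

where

$$I_s=\frac{2^{d-s-1}\,\Gamma(\frac{d+1}2)\,\Gamma(\frac{d-s}2)}{\sqrt\pi\,\Gamma(d-\frac s2)}.$$

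The constant $I_s$ is the analytic continuation in $s$ of the energy of the uniform probability measure. Brauchart et al. (2012) predicted that $I_sN^2$ is the next-order term throughout $d<s<d+2$. By Theorem 3, the remainder is $o(N^2)$ if and only if $s<d+1$.

**Theorem 4 (Number of defects).** In the setting of Theorem 2 or 3, fix a sufficiently small $\eta>0$. Every minimizer has between $cN^{1-1/d}$ and $CN^{1-1/d}$ $\eta$-defects.

## 5 Related Work

**Companding and quantization.** The obstruction to optimal multidimensional companding goes back to Gersho (1979) and Bucklew (1981); see also Linder et al. (1999). Gruber (2004) gives the leading quantization asymptotics on manifolds, and Gruber (2002) estimates error terms in the related polytope approximation problem. Bourne & Cristoferi (2021) prove hexagonal stability in the plane. Tisdell et al. (2025) bound the number of defects on the hexagonal torus and identify the upper-bound construction as an obstacle on the sphere. Aydin & Iacobelli (2026) study local crystallization in dimension three.

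**Minimal energy.** Kuijlaars & Saff (1998) and Hardin & Saff (2005) established the leading order and the leading asymptotics for $s>d$. The universal optimality theorem of Cohn et al. (2022) identifies the constant for $d=8,24$, using the linear programming bound of Cohn & Kumar (2007). Petrache & Serfaty (2020) draw consequences for long-range energies. Our results concern the terms beyond that constant. Recognizing an even lattice from its distances is an argument of Cohn & Elkies (2003), and Böröczky et al. (2024) prove stability for Euclidean packings in these dimensions.

**Curved crystals.** Bowick et al. (2000) predicted chains of defects on spheres, and Bausch et al. (2003) observed them. The low cost of a small-angle wall is due to Read & Shockley (1950); Lauteri & Luckhaus (2016) analyze it rigorously in the plane. Our rigidity argument uses the relation between rotation gradients and strain (Nye, 1953) and the estimate of Friesecke et al. (2002). Kupferman et al. (2019) prove Riemannian rigidity for maps without defects.

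## 6 Limitations and Future Work

The lower bounds concern Riesz energy in dimensions $8$ and $24$. For squared error we prove only an upper bound. We determine the order of the curvature term, but not whether its coefficient converges. The range $s\le d$ would require finer control of long-wavelength density fluctuations. We make no claim that training a neural tokenizer finds the codes constructed here.

## 7 Conclusion

Dislocations remove the geometric obstruction to companding at relative cost $O(N^{-1/d})$ in every dimension. For Riesz energy in dimensions $8$ and $24$, no code avoids a cost of this order on a curved manifold, and the same order gives the fraction of defective sites in an optimal code.

## A Appendix Organization and Notation

Appendix B proves Proposition 1, Theorem 1 and an upper bound for short-range energies. Appendix C proves Theorems 2–4.

**Conventions.** We work on $\mathcal M_R$. A code is *separated* if its pairwise distances are bounded below independently of $N$. We identify a radial function with its profile and use $\hat f(\xi)=\int f(v)e^{-2\pi i\langle v,\xi\rangle}dv$. The Laplacian $\Delta$ is nonnegative, and $P=\sqrt\Delta/(2\pi)$. We write $G_\alpha(r)=e^{-\alpha r^2}$ and

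$$\mathcal Z=\{\sqrt{2n}:n\ge n_0\},\qquad (d,n_0)=(8,1)\text{ or }(24,2).$$

We use the following published results.

**(R1) Interpolation and positivity** (Cohn et al., 2022). The map $f\mapsto(f,f',\hat f,\hat f')|_{\mathcal Z}$ is an isomorphism from radial Schwartz functions onto quadruples of rapidly decreasing sequences. Let $\Pi f$ be the function with data $(f,f',0,0)|_{\mathcal Z}$. Then $\Pi G_\alpha\le G_\alpha$ and $\widehat{\Pi G_\alpha}\ge0$ for all $\alpha>0$. Moreover, the Gaussians with $\operatorname{Re}\alpha>0$ span a dense subspace of the radial Schwartz functions.

The operator $\Pi$ is continuous by the open mapping theorem. By analyticity in $\alpha$, a continuous functional that vanishes on all real Gaussians is zero.

**(R2) Uniqueness** (Conway & Sloane, 1999). Up to isometry, $E_8$ is the only even unimodular lattice in $\mathbb R^8$. The Leech lattice is the only one in $\mathbb R^{24}$ with no vector of squared length $2$. Both are generated by their minimal vectors and have covering radius at most $\sqrt2$.

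**(R3) Geometric rigidity** (Friesecke et al., 2002). For a ball $B\subset\mathbb R^d$ and $u\in H^1(B;\mathbb R^d)$, some $O\in SO(d)$ satisfies $\|\nabla u-O\|_{L^2(B)}\le C_d\|\operatorname{dist}(\nabla u,SO(d))\|_{L^2(B)}$.

**Lemma A.1 (Spectral kernels).** *For radial Schwartz $f$, every $k$ and all $R\ge1$,*

$$\big|\hat f(P)(x,y)-f(|xy|)\big|\le C_{f,k}\,R^{-2}(1+|xy|)^{-k}.$$

*Proof.* This is a standard consequence of the Hadamard parametrix (Hörmander, 1985, §§17.4–17.5). Write $\hat f(P)=\int a(t)\cos(t\sqrt\Delta)\,dt$ with $a$ even and Schwartz. Cutting $a$ off smoothly to $|t|<cR$ changes the kernel by $O(R^{-k})$ for every $k$, by the local Weyl bound.

For $|t|<cR$, the wave kernel is $\sum_{j\le n}u_j(x,y)\,\partial_tE_j(t,|xy|)$ plus a remainder $O((|t|/R)^k)$, provided $n$ is large. Here $u_0=1+O(|xy|^2/R^2)$ and $u_j=O(R^{-2j})$. The Fourier transform of $\partial_tE_j$ is a constant multiple of the $j$th derivative of $\cos(2\pi t|\xi|)$ with respect to $|\xi|^2$. Integration against $a$ therefore gives $u_0f(|xy|)$ for $j=0$, and $u_j$ times a Schwartz function for $j\ge1$. ∎

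## B Finite-Code Construction

### B.1 Proof of Proposition 1

*The scale function.* Level-$j$ cells have diameter $O(2^{-j}R)$. For all $t>0$,

$$\mathrm{vol}\{\operatorname{dist}(\cdot,\Gamma_j)\le t\}\le C2^jR^{d-1}t.$$

The function $r$ of (1) is $1$-Lipschitz. Taking $2^j\asymp R^{1/3}$ shows that $r\le CR^{2/3}$. Also,

$$\int r^{-7/4}\le\sum_{j\ge0}\int\big(4^j+\operatorname{dist}(\cdot,\Gamma_j)\big)^{-7/4}\le CR^{d-1}\sum_{j\ge0}2^j4^{-3j/4}\le CR^{d-1}. \tag{3}$$

*The frames.* We claim that if $|xy|\le r(x)/2$, then $\mathfrak f(y)$ differs by $O(1/r(x))$ from the geodesic transport of $\mathfrak f(x)$. This is trivial when $r(x)\le2$.

Otherwise let $j$ be the largest integer with $4^j<r(x)/2$. Then $\operatorname{dist}(x,\Gamma_j)>r(x)/2$, so $x$ and $y$ lie in the same level-$j$ cell. The discrepancy is the holonomy of a loop of length $O(2^{-j}R)$. Since the curvature is $O(R^{-2})$, this holonomy is $O(4^{-j})$, as claimed.

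*The phases.* By maximality and the Lipschitz bound on $r$, the balls $B(x_a,r_a/20)$ cover $\mathcal M_R$. Fix $x$, write $r=r(x)$, and use normal coordinates $v$ in the frame $\mathfrak f(x)$. Only boundedly many $\beta_a$ are nonzero on $B(x,r/10)$. For these, $|xx_a|\le2r/9$ and $r_a\asymp r$.

Changes of normal coordinates on this ball satisfy

$$|\nabla u_a-I|\le C\Big(\frac1r+\frac{r^2}{R^2}\Big)\le\frac Cr,\qquad|\nabla^2u_a|\le\frac{Cr}{R^2}\le\frac C{r^2}.$$

Consequently

$$\psi_k^\pm=e^{2\pi i(1\pm\sigma)\langle\lambda_k,v\rangle}A_k^\pm(v),\qquad |\nabla^lA_k^\pm|\le Cr^{-l}\quad(l=0,1,2).$$

It follows that $\rho_\pm=r\min_k|\psi_k^\pm|$ is $C$-Lipschitz and at most $Cr$. On $B(x,c\rho_\pm(x))$ we have $|A_k^\pm|\ge|A_k^\pm(0)|/2$. Differentiating $\log A_k^\pm$ shows that a lift $U^\pm$ of $\Theta^\pm$ satisfies

$$|\nabla U^\pm-(1\pm\sigma)I|\le C/\rho_\pm(x),\qquad|\nabla^2U^\pm|\le C/\rho_\pm(x)^2. \tag{4}$$

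At each point some $\beta_a$ equals one. Hence $\psi_k^\pm(x)$ has a density on $\mathbb C$ bounded by $1/\pi$, and $\mathbb E|\psi_k^\pm(x)|^{-7/4}\le C$. By (3), we can fix the coefficients $\xi_{ak}$ so that

$$\int\big(\rho_+^{-7/4}+\rho_-^{-7/4}\big)\le CR^{d-1}.$$

Hölder's inequality then gives $\int\rho_\pm^{-1}\le CR^{d-4/7}=o(\sigma N)$.

*The budget.* Fix $o\in\mathcal M_R$. For $\tau\ge0$, use $\Theta^+$ on $B(o,\tau)$ and $\Theta^-$ outside it. Let $n(\tau)$ be the integral of the resulting Jacobian over $\{\min(\rho_+,\rho_-)\ge\rho_0\}$.

By (4), $n(0)=(1-\sigma)^dN+o(\sigma N)<N$. In the same way, $n(\tau)>N$ when $\tau$ exceeds the diameter. Since $n$ is continuous, we may choose $\tau$ with $n(\tau)=N$. Set

$$\rho(x)=\min\big\{\rho_+(x),\ \rho_-(x),\ \big||ox|-\tau\big|,\ \sqrt R\big\}.$$

A geodesic shell of width $t$ has volume at most $CR^{d-1}t$, so item 1 holds. Item 2 follows from (4) and $\sigma\le1/\rho$. Item 3 follows from $n(\tau)=N$, since $\{\rho<\rho_0\}$ has volume $O(R^{d-1})$ and $J$ is bounded on the set defining $n(\tau)$. ∎

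### B.2 Counting sites

Take $\rho_0$ large, and take $c$ small enough that $\rho\ge\rho(x)/2$ on $B(x,c\rho(x))$. For $t\in\mathbb R^d/\Lambda$ define

$$X_t=\{y:\rho(y)\ge\rho_0,\ \Theta(y)=t\}.$$

By item 2, these codes are uniformly separated. For uniform $t$, the area formula gives

$$\mathbb E\sum_{y\in X_t}h(y)=\int_{\{\rho\ge\rho_0\}}hJ. \tag{5}$$

**Lemma B.1 (Budget control).** *For every $t$, $\#X_t=N+O(R^{d-1})$.*

*Proof.* The estimate holds on average, by (5) and item 3. Join $t$ to any $t'$ by a segment of bounded length. By item 2, this segment lifts uniquely from each $y\in X_t$ with $\rho(y)\ge C'$, for a large constant $C'$, and the lift stays in $\{\rho\ge\rho_0\}$. This injects those sites into $X_{t'}$.

The remaining sites number $O(R^{d-1})$, by separation, the Lipschitz bound and item 1. Thus $|\#X_t-\#X_{t'}|\le CR^{d-1}$. ∎

If $\rho(x)\ge2\rho_0$, put $B=\nabla U(0)^{-1}$ in the coordinates of item 2. For $|v|\le c'\rho(x)$,

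$$U^{-1}(U(0)+v)=Bv+O(|v|^2\rho^{-2}),\qquad B=I+O(\rho^{-1}),\qquad \operatorname{tr}(B-I)=1-J+O(\rho^{-2}). \tag{6}$$

### B.3 Proof of Theorem 1

Apply the construction to the metric $\hat g=p^{2/(d+2)}g$, whose volume is $A=\int p^{d/(d+2)}d\mathrm{vol}_g$. Relative to $d\mathrm{vol}_{\hat g}$, the cost of representing $x$ by $y$ is $p(x)^{2/(d+2)}d_g(x,y)^2$. In lattice units and normal coordinates at $x$, it equals

$$|v|^2+q_x(v)+O(R^{-2})$$

for bounded $v$. Here $q_x$ is a cubic form with coefficients $O(1/R)$.

Let $\rho(x)\ge2\rho_0$, and let $z$ be the representative of $t-\Theta(x)$ in the Voronoi cell of $\Lambda$. Then $z$ is uniform on that cell. By (6), $X_t$ has a site at $Bz+O(\rho^{-2})$. The term $q_x(Bz)$ has mean zero by symmetry. The expected cost at $x$ is therefore at most

$$G(\Lambda)\operatorname{tr}(B^\top B)+O(\rho^{-2})=G(\Lambda)\big(d+2(1-J)\big)+O(\rho^{-2}).$$

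Add a maximal $1$-separated subset of $\{\rho<2\rho_0\}$. It has $O(R^{d-1})$ points and serves that set at total cost $O(R^{d-1})$.

By items 1 and 3 and Lemma B.1, some code with at most $N+CR^{d-1}$ sites has cost at most $dG(\Lambda)N+CR^{d-1}$. Returning to the original scale multiplies the cost by $(A/N)^{(d+2)/d}$. Starting the construction from $N-\lceil C'N^{1-1/d}\rceil$ in place of $N$ proves the theorem. ∎

### B.4 Short-range energies

**Proposition B.2 (Energy upper bound).** *Let $h$ be smooth on $(0,\infty)$ and rapidly decreasing at infinity together with its derivatives. There are separated $N$-point codes with*

$$\sum_{x\ne y}h(|xy|)\le Ne_h+CR^{d-1},\qquad e_h=\sum_{v\in\Lambda\setminus0}h(|v|).$$

*Proof.* Isotropy gives $\sum_{v\ne0}h'(|v|)\,vv^\top/|v|=\gamma I$ for some $\gamma$. Let $y\in X_t$ have $\rho(y)\ge2\rho_0$. The sites near $y$ are exactly the points in (6) with $v\in\Lambda$. By separation and rapid decay, the farther sites contribute $O(\rho^{-2})$. Hence

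$$\sum_{x\ne y}h(|xy|)=\sum_{v\ne0}h(|Bv|)+O(\rho^{-2})=e_h+\gamma\,(1-J(y))+O(\rho(y)^{-2}).$$

The last expression is trivially valid for the other sites. Now apply (5), items 1 and 3, and the identity $J(1-J)=1-J+O(\rho^{-2})$. The mean energy is $Ne_h+O(R^{d-1})$.

Choose $t$ with energy at most the mean. By Lemma B.1, it remains to insert or delete $O(R^{d-1})$ sites. A volume count shows that insertions can preserve a small fixed separation. Each change then costs $O(1)$. ∎

## C Proofs for Riesz Energy

Assume the hypotheses of Theorem 2 or Theorem 3. For an $N$-point code in $\mathcal M_R$, with $D$ rescaled accordingly, write

$$H(X)=\sum_{x\ne y}D(x,y)^{-s},\qquad\mu=\sum_{x\in X}\delta_x.$$

Set $b=0$ for Theorem 2. For Theorem 3, set $b=N\ell^{-s}I_s$, where $\ell\asymp R$ is the radius of the rescaled sphere. Both theorems are equivalent to

$$cR^{d-1}\le\min H-(\zeta+b)N\le CR^{d-1}. \tag{7}$$

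**Lemma C.1 (Spacing).** *Minimizers are separated and have bounded covering radius.*

*Proof.* We recall the standard argument. In a minimizer, each site minimizes the potential generated by the other sites. Outside balls of a small fixed radius around those sites there remains volume at least $N/2$. Since $s>d$, the mean potential on this set is bounded. Every site thus has bounded potential, which gives separation.

By a volume count, some two sites are within bounded distance, so some site has potential at least $c$. A point at distance $t$ from $X$ has potential $O(t^{d-s})$. Minimality therefore bounds $t$. ∎

### C.1 A strict certificate

Let $d\nu=\alpha^{s/2-1}d\alpha/\Gamma(s/2)$, and split

$$r^{-s}=V(r)+W(r),\qquad V=\int_\pi^\infty G_\alpha\,d\nu,\qquad W=\int_0^\pi G_\alpha\,d\nu.$$

The function $V$ decreases rapidly with its derivatives. The transform $m=\hat W$ is continuous and radially decreasing. Away from the origin it is smooth and decreases rapidly with its derivatives.

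**Lemma C.2 (Strict certificate).** *There is a radial Schwartz function $F_1$ such that $F=W+F_1$ and $w=V-F_1=r^{-s}-F$ have the following properties.*

1. *On $(0,\infty)$ we have $w\ge0$, with zero set $\mathcal Z$ and $w''>0$ on $\mathcal Z$.*
2. *$\hat F\ge0$, with zero set $\mathcal Z$.*
3. *$\hat F(0)-F(0)=\zeta$.*

*Proof.* For $\alpha\ge\pi$, the sequences $(G_\alpha,G_\alpha')|_{\mathcal Z}$ are $O(e^{-\alpha})$ in every seminorm. By (R1), so is $\Pi G_\alpha$. Uniqueness in (R1) gives $f-\Pi f=(\Pi\hat f)^\wedge$. Since $\hat G_\alpha=(\pi/\alpha)^{d/2}G_{\pi^2/\alpha}$, the difference $G_\alpha-\Pi G_\alpha$ is exponentially small in $1/\alpha$ as $\alpha\to0$.

Hence $F=\int_0^\infty\Pi G_\alpha\,d\nu$ differs from $W$ by a Schwartz function. Nonnegativity and vanishing on $\mathcal Z$ follow from (R1). Poisson summation over the self-dual lattice $\Lambda$ gives item 3.

For strictness, consider the continuous functionals

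$$f\mapsto(f-\Pi f)(r)\ \ (r\notin\mathcal Z),\qquad f\mapsto(f-\Pi f)''(r)\ \ (r\in\mathcal Z),\qquad f\mapsto\widehat{\Pi f}(r)\ \ (r\notin\mathcal Z).$$

Each is nonnegative on every $G_\alpha$. None is the zero functional:

- For the first two, take $f$ with $f=f'=0$ on $\mathcal Z$, so that $\Pi f=0$, and with $f(r)\neq0$ or $f''(r)\ne0$ respectively.
- For the third, take $\hat f$ supported away from $\mathcal Z$, so that $\Pi f=f$, and with $\hat f(r)\ne0$.

By density, each functional is positive on some $G_\alpha$, and hence on an interval of values of $\alpha$. Its integral against $\nu$ is therefore positive. ∎

### C.2 Transfer to the manifold

Fix a smooth radial cutoff $0\le\chi\le1$, supported in the unit ball and equal to one near the origin. We measure density fluctuations by

$$Q(X)=\|\chi(P)\mu-1\|_{L^2}^2=\langle\mu,\chi^2(P)\mu\rangle-N.$$

**Lemma C.3 (Spectral form of the energy).** *Uniformly over $N$-point codes with a fixed separation,*

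$$H(X)=\sum_{x\ne y}V(|xy|)+\langle\mu,m(P)\mu\rangle-NW(0)+bN+o(1)\,Q(X)+o(R^{d-1}).$$

*Proof.* Replacing $V(D)$ by $V(|xy|)$ costs $O(R^{d-2})$. It remains to evaluate $\langle\mu,\mathcal K\mu\rangle$ for the kernel

$$\mathcal K(x,y)=W(D(x,y))-m(P)(x,y).$$

For $\alpha\ge R^{-2}$, apply Lemma A.1 to $G_1$ at scale $\sqrt\alpha R$. Together with admissibility, this gives

$$|G_\alpha(D)-\hat G_\alpha(P)(x,y)|\le C_k(\alpha R^2)^{-1}(1+\sqrt\alpha|xy|)^{-k}.$$

For $\alpha<R^{-2}$, both kernels are $O((\alpha R^2)^{-d/2})$, because $\hat G_\alpha(P)=(\pi/\alpha)^{d/2}e^{-\Delta/(4\alpha)}$. This range contributes $O(R^{-s})$. Integrating against $\nu$ yields

$$|\mathcal K(x,y)|\le CR^{-2}(1+|xy|)^{2-s}. \tag{8}$$

If $s>d+1$, then (8) and separation give $\langle\mu,\mathcal K\mu\rangle=o(R^{d-1})$. This proves the lemma in the setting of Theorem 2.

*The sphere.* Here $\mathcal K$ is rotation invariant. It commutes with $P$ and acts on constants by a scalar $k_0$. By (8), its operator norm is $o(1)$. Since $\chi(P)\mu-1$ has mean zero,

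$$\langle\mu,\chi^2(P)\mathcal K\mu\rangle=k_0N+o(1)\,Q.$$

For a function $h(q)$ of the squared chord $q=D^2$, the spherical and Euclidean Laplacians differ by $\ell^{-2}(q^2h''+d\,q\,h')$. Repeat the proof of (8), now applying Lemma A.1 to $\Delta G_1$. For $\alpha\ge R^{-2}$ this gains a factor $\alpha$. For $\alpha<R^{-2}$, both differentiated kernels are $O(R^{-2})$. Thus

$$|\Delta_x\mathcal K(x,y)|\le CR^{-2}(1+|xy|)^{-s},\qquad\text{and so}\qquad\|\Delta\mathcal K\mu\|_\infty\le CR^{-2}.$$

We can write $1-\chi^2(P)=\big(\int_0^1e^{-t\Delta}dt+\vartheta(P)\big)\Delta$ with $\vartheta$ radial and Schwartz. By Lemma A.1, the operator in parentheses is uniformly bounded on $L^\infty$. Hence $\langle\mu,(1-\chi^2(P))\mathcal K\mu\rangle=O(R^{d-2})$.

Finally, integration in the chord length gives

$$k_0=\mathrm{vol}(\mathbb S^{d-1})\int_0^\infty W(r)\,r^{d-1}\Big[\Big(1-\frac{r^2}{4\ell^2}\Big)_+^{d/2-1}-1\Big]dr.$$

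Since $s<d+2$, replacing $W$ by $r^{-s}$ changes this by $O(R^{-2})$. The resulting integral is the analytically continued beta integral $\frac12(2\ell)^{d-s}\mathrm B(\frac{d-s}2,\frac d2)$. Using $N=\ell^d\mathrm{vol}(\mathbb S^d)$, we obtain $k_0=b+O(R^{-2})$. ∎

**Proposition C.4 (Upper bound and stability).** *The upper bound in (7) holds. Moreover, separated $N$-point codes satisfy*

$$H(X)\ge(\zeta+b)N+c\,\mathcal S(X)-o(R^{d-1}),\qquad\mathcal S(X)=\sum_{x\ne y}w(|xy|)+Q(X). \tag{9}$$

*Proof.* For the upper bound, put $m_+=(m(0)+1)\chi^2+m(1-\chi^2)$. This is a Schwartz function, equal to $\hat W_+$ say, and $m_+\ge m+\chi^2$. Therefore

$$\langle\mu,m(P)\mu\rangle+Q\le\langle\mu,m_+(P)\mu\rangle-N.$$

Lemmas C.3 and A.1 now give

$$H\le\sum_{x\ne y}(V+W_+)(|xy|)+N\big(W_+(0)-1-W(0)+b\big)+o(R^{d-1}).$$

On $\Lambda\setminus0$ we have $m_+=m$, while $m_+(0)=m(0)+1$. Poisson summation gives $\sum_\Lambda W_+=1+\sum_\Lambda W$. Proposition B.2 with $h=V+W_+$ then yields $\min H\le(\zeta+b)N+CR^{d-1}$.

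For (9), substitute $V=w+F_1$ in Lemma C.3 and apply Lemma A.1 to $F_1$:

$$H=\sum_{x\ne y}w(|xy|)+\langle\mu,\hat F(P)\mu\rangle-NF(0)+bN+o(1)\,Q+o(R^{d-1}).$$

The unit ball does not meet $\mathcal Z$, so $\hat F\ge c\chi^2$ by Lemma C.2. Separating the constant eigenfunction gives $\langle\mu,\hat F(P)\mu\rangle\ge N\hat F(0)+cQ$. Item 3 of Lemma C.2 completes the proof. ∎

### C.3 Each defect has a cost

Let $X$ be a minimizer. For $L_1\ge200$ and $y\in X$, define

$$\varepsilon(y)^2=\sum_{x\ne x'\in X\cap B(y,L_1)}w(|xx'|)+\int_{B(y,L_1)}|\chi(P)\mu-1|^2+R^{-4}.$$

By separation, $\sum_y\varepsilon(y)^2\le C(\mathcal S+R^{d-4})$.

**Lemma C.5 (Defect gap).** *For every $\eta>0$ there are $L_1$ and $c>0$ such that, for large $N$, every $\eta$-defect satisfies $\varepsilon(y)\ge c$.*

*Proof.* Otherwise there is a sequence of defects along which $L_1\to\infty$, $R\to\infty$ and $\varepsilon(y)\to0$. In normal coordinates at these defects, a subsequence of the codes converges locally to a set $Y\ni0$. By Lemma C.1, $Y$ is separated and has finite covering radius.

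All nonzero distances in $Y$ lie in $\mathcal Z$. By polarization, $Y$ generates an even integral lattice $\Lambda_Y$. This lattice has full rank, and its covolume is at least one.

By Lemma A.1, $\check\chi*\sum_{z\in Y}\delta_z\equiv1$. Choose a Schwartz function $\phi\ge0$ with integral one and spectrum in $\{\chi=1\}$. Convolving with $\phi$ gives

$$\sum_{z\in\Lambda_Y}\phi(v-z)\ge\sum_{z\in Y}\phi(v-z)=1\qquad\text{for all }v.$$

The left side has mean $1/\operatorname{covol}(\Lambda_Y)\le1$. So equality holds everywhere, the covolume is one, and $Y=\Lambda_Y$. By (R2), $Y$ is a copy of $\Lambda$. The chosen sites are then eventually $\eta$-crystalline, a contradiction. ∎

Fix this $L_1$, and let $n_{\rm def}$ be the number of $\eta$-defects. Proposition C.4 gives

$$c\,n_{\rm def}\le\sum_y\varepsilon(y)^2\le C(\mathcal S+R^{d-4})\le CR^{d-1}. \tag{10}$$

### C.4 Curvature forces defects

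**Proposition C.6 (Rigidity).** *Let $\eta$ be sufficiently small. If $n_{\rm def}=o(R^{d-1})$ along a sequence of minimizers, then $g$ is flat.*

*Proof.* Choose $L\to\infty$ so slowly that $L\le\log R$ and $L^dn_{\rm def}=o(R^{d-1})$. Let $\mathcal G$ be the set of points at distance greater than $L$ from every defect.

For $z\in\mathcal G$, the nearest site $y$ is crystalline, by Lemma C.1. Moreover $|zy|\le2$. Otherwise the point at distance $2$ from $y$ on the geodesic to $z$ would have a site within $\sqrt2+2\eta$ of it, and that site would be closer to $z$.

*Local lattice coordinates.* Around a crystalline site $y$, label each site $x\in B(y,100)$ by its matching lattice point $\lambda_x\in\Lambda$. For small $\eta$, separation makes the labels distinct.

Suppose two crystalline sites are within distance $40$. Their two labelings give the same pairwise distances, because the squared distances are bounded integers that agree up to $O(\eta)+o(1)$. So the labelings differ by a unique isometry. This isometry sends a lattice point and all its nearest neighbors into $\Lambda$, and by (R2) it preserves $\Lambda$.

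Fix a smooth weight $\theta\geq0$ that equals one on $[0,5]$ and is supported in $[0,10]$. For $z\in B(y,20)$, let $u_0(z)=A(0)$, where the affine map $A:T_z\mathcal M_R\to\mathbb R^d$ minimizes

$$\sum_x\theta(|zx|)\,\big|A(\exp_z^{-1}x)-\lambda_x\big|^2.$$

This least-squares problem is uniformly nondegenerate. Its solution is smooth in $z$ and linear in the labels. It reproduces affine functions of normal coordinates up to $O(R^{-2})$ in $C^1$.

Since $w''>0$ on $\mathcal Z$, distances between sites differ from distances between their labels by $O(\varepsilon(y))$. A nondegenerate simplex depends smoothly on its edge lengths, up to isometry. Any other point depends smoothly on its squared distances to the vertices. Hence the labels agree with an isometric image of the sites' normal coordinates up to $O(\varepsilon(y))$. They also agree up to $\eta$ by definition. Thus, on $B(y,20)$,

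$$\operatorname{dist}(du_0,O(d))\le C\min(\varepsilon(y),\eta). \tag{11}$$

The local maps $u_0$ differ by affine automorphisms of $\Lambda$. They therefore combine into a single map on every ball of radius $3L$ contained in $\mathcal G$, unique up to such an automorphism.

*Coarse graining.* At distance greater than $5L$ from the defects, define $u(z)$ by averaging $u_0\circ\exp_z$ against a smooth radial probability density at scale $L$. Put

$$\varepsilon_L(z)^2=L^{-d}\sum_{y\in X\cap B(z,4L)}\varepsilon(y)^2+L^4R^{-4}.$$

By (10), $\int\varepsilon_L^2\le CR^{d-1}$.

On $B(z,3L)$, the continuous differential $du_0$ stays near one component of $O(d)$. Apply (R3) and the Poincaré inequality in normal coordinates. They show that $u_0$ is within $CL\min(\varepsilon_L(z),\eta)$ of an affine isometry in root mean square.

Differentiating the averaging kernel shows that $du$ is invertible. Its polar decomposition $du=O(I+S)$, with $O$ an isometry and $S$ symmetric, satisfies

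$$|S|+L|\nabla S|+L|\nabla O|\le C\min(\varepsilon_L,\eta). \tag{12}$$

*An order parameter.* Let $v_1,\dots,v_n$ be the minimal vectors of $\Lambda$, and let $T_0=(\sum_iv_i^{\otimes k})_{1\le k\le n}$. These moments determine the set $\{v_i\}$. So the stabilizer of $T_0$ in $O(d)$ is the finite group $\operatorname{Aut}(\Lambda)$. The tensors $S$ and $T=O^*T_0$ do not depend on the choice of labels.

In an orthonormal frame, set $\Omega_{ijk}=\langle Oe_j,(\nabla_iO)e_k\rangle$, which is skew in $j,k$. The Hessian of $u$ is symmetric, so

$$\Omega_{ijk}-\Omega_{kji}=\nabla_kS_{ij}-\nabla_iS_{jk}+O(|S||\Omega|).$$

A tensor that is skew in its last two indices and symmetric in its first and third is zero. This linear system therefore has the unique solution

$$\Omega_{ijk}=\nabla_kS_{ij}-\nabla_jS_{ik}+O(|S||\Omega|). \tag{13}$$

The derivative $\nabla T$ is a universal bilinear expression in $\Omega$ and $T$. Substitute (13), then use the product rule and (12). With $S*T$ denoting another universal bilinear expression,

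$$\nabla T=\operatorname{div}(S*T)+O(\varepsilon_L^2/L).$$

Let $\kappa$ be a cutoff that vanishes within $6L$ of the defects, equals one beyond $7L$, and has $|\nabla\kappa|\le1/L$. Then

$$\nabla(\kappa T)=\operatorname{div}(\kappa S*T)+Z,\qquad\int|Z|\le C\Big(L^{d-1}n_{\rm def}+\frac{R^{d-1}}L\Big)=o(R^{d-1}). \tag{14}$$

*The limit.* Rescale to the fixed manifold $\mathcal M$, keeping components in orthonormal frames. Equation (14) becomes

$$\nabla T_R=\operatorname{div}A_R+Z_R,\qquad\|A_R\|_{L^2}^2=O(1/R),\qquad\|Z_R\|_{L^1}\to0.$$

The fields $T_R$ are bounded. They lie in the orthogonal orbit of $T_0$ outside sets whose volume tends to zero.

These fields are precompact in $L^1$. To see this, multiply by a cutoff in a coordinate chart. Each component $f$ then satisfies $\partial_kf=\sum_l\partial_la_{kl}+z_k$. The coefficients have a common compact support, $a_{kl}\to0$ in $L^2$, and $z_k$ is bounded in $L^1$. If $\Phi$ is the fundamental solution of $\sum_k\partial_k^2$, then

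$$f=\sum_{k,l}\partial_k\partial_l\Phi*a_{kl}+\sum_k\partial_k\Phi*z_k.$$

The first sum tends to zero in $L^2$, by Plancherel's theorem. The second is precompact in $L^1_{\rm loc}$, because $\nabla\Phi$ is locally integrable.

A subsequential limit $T_\infty$ is parallel, and by strong convergence it takes values in the orbit of $T_0$. Every curvature endomorphism annihilates a parallel tensor. The stabilizer of $T_0$ is finite, so its Lie algebra is zero. Hence the curvature vanishes. ∎

### C.5 Proof of Theorems 2–4

Proposition C.4 gives the upper bound in (7), and (10) gives $n_{\rm def}\le CR^{d-1}$. Since $g$ is not flat, Proposition C.6 gives $n_{\rm def}\ge cR^{d-1}$ for all large $N$ and all minimizers. This proves Theorem 4.

By (10), every minimizer then has $\mathcal S\ge cR^{d-1}$. Substituting this in (9) gives the lower bound in (7), which proves Theorems 2 and 3. ∎
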